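\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\ent}{\operatorname{ent}}

\title{The exact minimax price of integrating external predictions in estimation of the risk ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized trials in which external prediction models are used to estimate a risk ratio more precisely. For a fixed number of models and fixed event rates, a hybrid estimator is known to match the best model asymptotically. We find the exact price of this guarantee when the number $m$ of models grows and events may be arbitrarily rare. A sequential estimator has finite-sample mean squared error at most the variance of the best model, plus a term given by a rate--distortion formula and a small remainder. Once $m$ is superpolynomial in the number of events, no estimator improves on this term by any constant factor. In particular, the best model can be matched uniformly if and only if $\log m$ is negligible against the expected number of events in each arm. The same estimator matches the best linear combination of the models when $m$ itself is negligible against that number. A weighted version gives asymptotically valid Wald intervals for every $m$.
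\end{abstract}

\section{Introduction}
Predictions from models trained on external data can increase the precision of a randomized trial without compromising its validity. Such predictions are cheap to multiply, by varying the model, the prompt or the inputs, whereas outcome events are often scarce.

\citet{Mezger2026}, building on \citet{Bartolomeis2025}, combined several augmented inverse probability weighting (AIPW) estimators of the risk ratio, one for each prediction model. Their Theorem~1 shows that the combination is asymptotically normal, with variance no larger than that of any candidate. It holds the distribution and the number of candidates fixed, and it requires a nonsingular covariance matrix. It therefore assigns no cost to learning which candidates are useful. The authors name lower event rates as a topic for further study.

Here we compute that cost, including its leading constant. Theorem~\ref{thm:upper} replaces the asymptotic guarantee by bounds on the mean squared error that hold for any number $m$ of candidates and uniformly in rare events. Theorem~\ref{thm:minimax} gives a matching lower bound for all estimators. Let $N_a$ be the expected number of events in arm $a$ and $\pi_a$ its assignment probability. When $\log m$ is large against $\log\min_aN_a$ and small against $\min_aN_a$, the minimax excess relative mean squared error is asymptotic to
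\begin{equation}\label{eq:headline}
\frac{\log m}{2}\left(\frac{\pi_0}{N_1^2}+\frac{\pi_1}{N_0^2}\right).
\end{equation}
For larger $m$ the excess is of the same order as the variance, and we determine it there as well. Theorem~\ref{thm:clt} establishes asymptotic normality without any restriction on the number, collinearity or convergence of the candidates.

Three lines of earlier work are relevant. The first concerns adjustment by predictions, including linear calibration of a fixed number of them \citep{Cohen2024,Bannick2025,Wang2026}, adjustment for many covariates \citep{Lu2023}, and the finite-sample cost of tuning a prediction-powered mean \citep{Mani2025}. The second concerns aggregation for prediction, where the rate $n^{-1}\log m$ is classical and sharp constants are known for online regret \citep{Vovk1998,Haussler1998,Tsybakov2003,Audibert2009,Hogsgaard2026}. The third bounds the error of sequentially fitted AIPW estimators of linear functionals by a regret \citep{Kato2020,Lee2024}. Our upper bound draws on the last two. Our lower bound joins the van Trees inequality \citep{Gill1995} with the soft covering argument of information theory \citep{Wyner1975,Han1993}. To our knowledge, the exact minimax excess error for the risk ratio and its dependence on the event rates are new.

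\section{Risk ratio estimation with many predictions}

\subsection{Setting and benchmarks}
The trial yields independent and identically distributed triples $Z_i=(X_i,A_i,Y_i)$ $(i=1,\ldots,n)$ with law $P$. They consist of covariates in $\mathbb R^d$, a binary treatment and a binary outcome $Y=Y(A)$. Write $p_a=\E\{Y(a)\}$, $p=(p_0,p_1)$ and $R=p_1/p_0$.

\begin{assumption}[Design and risks]\label{ass:design}
Treatment is independent of $\{X,Y(0),Y(1)\}$, with known and fixed probabilities $\pi_a=\Prob(A=a)>0$. For a fixed $\kappa\in(0,1)$, $0<p_a\le1-\kappa$ $(a=0,1)$.
\end{assumption}

\begin{assumption}[Candidates]\label{ass:cand}
The prediction functions $g_1,\ldots,g_m:\mathbb R^d\times\{0,1\}\to[0,1]$ are obtained independently of the trial.
\end{assumption}

We condition on the candidates throughout. In the notation of \citet{Mezger2026}, $m=k+1$ and $g_1=\hat h$. Put
\[
p_*=\min(p_0,p_1),\qquad N=np_*,\qquad N_a=n\pi_ap_a,\qquad c_n=n^{-1}\log(m+2).
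\]
Thus $N$ has the order of the smaller expected event count. Constants $C$ depend only on $(\pi_1,\kappa)$ and on any subscript they carry.

Define
\[
\xi=\frac{AY}{\pi_1},\qquad \eta=\frac{(1-A)Y}{\pi_0},\qquad s=\frac{A-\pi_1}{\pi_0\pi_1},\qquad B_r(y_0,y_1)=\pi_0y_1+r\pi_1y_0 .
\]
For a prediction function $h$, let $B_r(h)$ be the function $x\mapsto B_r\{h(x,0),h(x,1)\}$. The ratio of the two AIPW risk estimators based on $h$ has influence function $\{\xi-R\eta-sB_R(h)(X)\}/p_0$. Its asymptotic variance is $R^2v(h)$, where
\[
v(h)=p_1^{-2}\,\E\{\xi-R\eta-sB_R(h)(X)\}^2 .
\]
Let $h^*(x,a)=\E(Y\mid X=x,A=a)$ and $v^*=v(h^*)$. Our two benchmarks are
\[
v_{\min}=\min_{j\le m}v(g_j),\qquad v_{\rm lin}=\inf\{v(h):h(\cdot,0),h(\cdot,1)\in\mathcal S\},
\]
where $\mathcal S$ is spanned by the constant function and the $2m$ functions $g_j(\cdot,a)$. Let $\Omega$ be the covariance matrix of the $m$ influence functions. Since the influence function is affine in $h$,
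\begin{equation}\label{eq:bench}
R^2v_{\rm lin}\le\inf_{\sum_j\lambda_j=1}\lambda^{\mathsf T}\Omega\lambda\le\min_j\Omega_{jj}=R^2v_{\min}.
\end{equation}
The middle term is the oracle variance of the direct hybrid estimator of \citet{Mezger2026}, and the second inequality is their domination guarantee.

\subsection{The price function}
Consider a random pair $(U,H)$ with finitely many values, where $H=(H_0,H_1)\in[0,1]^2$, and let $q=\E(H\mid U)$. One may think of $U$ as a known stratum and of $H$ as an individual's two risks. With $\kl$ the Bernoulli relative entropy, the information that one outcome carries about $H$ is
\[
I(U,H)=\sum_{a=0}^1\pi_a\E\{\kl(H_a,q_a)\}.
\]
For $r>0$, $c\ge0$ and $p\in[0,1]^2$, set
\[
G_r(c,p)=\sup\big[\E\Var\{B_r(H)\mid U\}:\ \E H=p,\ I(U,H)\le c\big].
\]
The \emph{price function} is
\begin{equation}\label{eq:Phi}
\Phi(c,p)=\frac{G_R(c,p)}{\pi_0\pi_1p_1^2},\qquad R=p_1/p_0 .
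\end{equation}
It is the largest reduction in $v$ that a prediction can deliver while revealing at most $c$ nats per participant about its own correctness.

\begin{lemma}[Regularity]\label{lem:reg}
(i) $G_r$ is nonnegative and concave in $(c,p)$. (ii) If $r'\le r$, then $G_{r'}\le G_r\le(r/r')^2G_{r'}$. (iii) Let $F$ be nonnegative and concave on $[0,1]^2$. If $0<p_a\le1-\kappa$ and $|p_a'/p_a-1|\le\eps\le\kappa/4$ $(a=0,1)$, then $|F(p)-F(p')|\le(2\eps/\kappa)F(p')$.
\end{lemma}

\begin{proposition}[Size of the price]\label{prop:size}
Let $\beta(p)=\pi_0/(\pi_1p_1)^2+\pi_1/(\pi_0p_0)^2$. Under Assumption~\ref{ass:design},
\[
C^{-1}\frac{\min(c,p_*)}{p_*^2}\le\Phi(c,p)\le\min\left\{\frac{c\,\beta(p)}2,\ \frac1{\pi_0\pi_1p_*}\right\}.
\]
Moreover, $\Phi(c,p)\sim c\beta(p)/2$ as $c/p_*\to0$, uniformly in $p$.
\end{proposition}

\subsection{The sequential hybrid estimator}
Fix a small $\eps>0$. We process the participants in order and maintain weights on a list of proposed adjustments. The update rests on the following lemma. It plays the part of the mixability condition of \citet{Vovk1998}, with an added quadratic term in the spirit of \citet{Audibert2009}.

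\begin{lemma}[One update]\label{lem:step}
Let $L(c,y)=\alpha c+L(0,y)$ be affine, with $\alpha>0$ and $L\ge G_r$ on $[0,\infty)\times[0,1]^2$. Let $w$ be a positive probability vector and let $f_j$ be real numbers with the same finite index set. There exist $b\in[0,B_r(1,1)]$ and positive probability vectors $w^{0,0},w^{0,1},w^{1,0},w^{1,1}$ such that, for all $j$ and all $y\in\{0,1\}^2$,
\begin{equation}\label{eq:step}
(1-\eps)\big[\{b-B_r(y)\}^2-\{f_j-B_r(y)\}^2+\eps(b-f_j)^2\big]
\le\alpha\sum_a\pi_a\log\frac{w_j^{a,y_a}}{w_j}+L(0,y).
\end{equation}
\end{lemma}

The solutions form a compact convex set. We use the one of least Euclidean norm, which is a measurable function of $(w,f,r)$. The estimator is built in three steps.

\emph{Run-in.} Let $\hat p_i=(\hat p_{0,i},\hat p_{1,i})$ be the average of $(\eta,\xi)$ over the first $i$ participants. Let $\tau$ be the first $i$ with
\[
i\min_a\hat p_{a,i}\ge\eps^{-3}\log(en/i),
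\]
or $n$ if there is none. Set $b_i=0$ for $i\le\tau$, and for all $i$ if $\hat p_\tau\notin(0,1)^2$. Otherwise put $\hat r=\hat p_{1,\tau}/\hat p_{0,\tau}$ and $\bar r=(1+5\eps)\hat r$. Choose, as a function of $\hat p_\tau$, an affine $L\ge G_{\bar r}$ with slope $\alpha>0$ in $c$ and
\begin{equation}\label{eq:L}
L(c_n,\hat p_\tau)\le(1+\eps)G_{\bar r}(c_n,\hat p_\tau).
\end{equation}
A supporting plane of $G_{\bar r}$ at $(c_n,\hat p_\tau)$, plus $\eps G_{\bar r}(c_n,\hat p_\tau)c/c_n$, has these properties.

\emph{Proposals.} For $i>\tau$ let $r_i=\min(\bar r,\hat p_{1,i-1}/\hat p_{0,i-1})$. With $g_{m+1}=0$, put $f_{ij}=B_{r_i}(g_j)$ for $j\le m+1$. One more proposal comes from least squares with a zero response at the new point \citep{Vovk2001,Forster2002}. Let $\hat\xi_i(x)$ be the fitted value at $x$ when $\xi_{\tau+1},\ldots,\xi_{i-1},0$ are regressed on $\mathcal S$ at the points $X_{\tau+1},\ldots,X_{i-1},x$. Define $\hat\eta_i$ likewise. Let $f_i^{\rm LS}(\cdot;r)$ be $\pi_0\hat\xi_i+r\pi_1\hat\eta_i$ truncated to $[0,B_r(1,1)]$, and put $f_{i,m+2}=f_i^{\rm LS}(\cdot;r_i)$.

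\emph{Updates.} Let $w_{\tau+1}$ be uniform on $\{1,\ldots,m+2\}$. For $i>\tau$, let $b_i(x)$ be the value of $b$ given by Lemma~\ref{lem:step} for $L$, $r_i$, $w_i$ and the numbers $f_{ij}(x)$. Let $w_{i+1}$ be the vector $w^{A_i,Y_i}$ obtained at $x=X_i$.

Finally, let
\[
\tilde R=\frac{\sum_{i=1}^n\{\xi_i-s_ib_i(X_i)\}}{\sum_{i=1}^n\eta_i},\qquad \check R=\frac{\sum_{i=1}^n\xi_i}{1+\sum_{i=1}^n\eta_i},
\]
with $\tilde R=0$ if its denominator vanishes. The \emph{sequential hybrid estimator} $\hat R$ is $\tilde R$ truncated to $[\check R/2,2\check R]$. It uses no prior knowledge of the event rates.

\begin{theorem}[Sequential hybrid estimator]\label{thm:upper}
There is $\eps_0>0$, depending only on $(\pi_1,\kappa)$, such that under Assumptions~\ref{ass:design} and \ref{ass:cand}, for all $0<\eps\le\eps_0$, $m\ge1$ and $N\ge2$,
\begin{align}
\E(\hat R/R-1)^2&\le\frac{v_{\min}}n+(1+C\eps)\frac{\Phi(c_n,p)}n+C_\eps\frac{\log N}{N^2},\label{eq:upa}\\
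\E(\hat R/R-1)^2&\le\frac{v_{\rm lin}}n+C_\eps\frac{m\log(e+N/m)+(N\log N)^{1/2}}{N^2}.\label{eq:upb}
\end{align}
\end{theorem}

The unadjusted relative variance is of order $1/N$. By eqs.~\eqref{eq:bench} and \eqref{eq:upb}, $\hat R$ does at least as well as the oracle direct hybrid, up to $o(1/N)$, whenever $m=o(N)$. This recovers the variance guarantee of \citet{Mezger2026} for the mean squared error itself, and it allows singular $\Omega$ and vanishing risks. The bound \eqref{eq:upb} also covers arbitrary square-integrable candidates, by the same proof: truncate them to $[0,1]$ in $f_{i1},\ldots,f_{im}$ and leave them unchanged in $\mathcal S$.

\subsection{The exact minimax price}
Fix $\rho\in(0,1)$, and let $p^\circ=p_n^\circ$ satisfy $0<p_a^\circ\le(1-\kappa)/(1+\rho)$ and $N^\circ=n\min_ap_a^\circ\to\infty$. Let $\mathcal P_n$ consist of all $(P,g_1,\ldots,g_m)$ that satisfy Assumptions~\ref{ass:design} and \ref{ass:cand} and $|p_a/p_a^\circ-1|\le\rho$ $(a=0,1)$. An estimator $T$ is any function of the trial data and the candidate functions. Its excess error is
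\[
\mathcal X_n(T)=\E(T/R-1)^2-v_{\min}/n .
\]

\begin{theorem}[Exact minimax price]\label{thm:minimax}
If $\log m/\log N^\circ\to\infty$, then
\[
\inf_T\ \sup_{\mathcal P_n}\ \frac{\mathcal X_n(T)}{\Phi(c_n,p)/n}\longrightarrow1 .
\]
For fixed $\eps\le\eps_0$, the supremum for $T=\hat R$ is at most $1+C\eps+o(1)$.
\end{theorem}

There is no upper limit on $m$, and the two risks may vanish at different rates. The lower bound holds even though one candidate is almost exactly $h^*$.

\begin{corollary}[Threshold for domination]\label{cor:threshold}
(i) If $\log m/\log N^\circ\to\infty$ and $\log m=o(N^\circ)$, then Theorem~\ref{thm:minimax} holds with $\Phi(c_n,p)/n$ replaced by \eqref{eq:headline}.
(ii) For any sequence $m=m_n$, estimators with $\sup_{\mathcal P_n}\mathcal X_n(T)\le o(1/N^\circ)$ exist if and only if $\log m=o(N^\circ)$.
\end{corollary}

\subsection{Confidence intervals}
The functions $b_i$ need not converge. For inference we therefore standardize each summand, following \citet{Luedtke2016}. The run-in supplies the variance estimates. With $\hat p_*=\min_a\hat p_{a,\tau}$, let
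\[
\hat\sigma_i^2=\frac1\tau\sum_{l\le\tau}\{\xi_l-\hat r\eta_l-s_lb_i(X_l)\}^2+\frac{\hat p_{1,\tau}^2}{\hat p_*(\tau\hat p_*)^{1/2}}\qquad(i>\tau),
\]
and define
\[
\hat R_{\rm w}=\frac{\sum_{i>\tau}\hat\sigma_i^{-1}\{\xi_i-s_ib_i(X_i)\}}{\sum_{i>\tau}\hat\sigma_i^{-1}\eta_i},\qquad
\widehat{\rm se}=\frac{(n-\tau)^{1/2}}{\sum_{i>\tau}\hat\sigma_i^{-1}\eta_i}.
\]

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Fix $\eps\le\eps_0$. Let $P$, $m$ and the candidates vary with $n$ subject to Assumptions~\ref{ass:design} and \ref{ass:cand}, $N\to\infty$ and $p_*v^*\ge\kappa$. Then
\[
(\hat R_{\rm w}-R)/\widehat{\rm se}\rightsquigarrow N(0,1).
\]
Moreover, there are random variables $W_n\ge0$, with $\E W_n$ bounded by the right sides of both \eqref{eq:upa} and \eqref{eq:upb}, such that $\widehat{\rm se}^2/R^2\le\{1+o_P(1)\}W_n$ with probability tending to one.
\end{theorem}

The condition on $v^*$ says that covariates cannot remove nearly all of the unadjusted variance. For a fixed law with $v^*>0$, it holds once $\kappa$ is small enough.

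\section{An explicit example}

\subsection{Design}
Take $\pi_1=1/2$ and a common risk $p_0=p_1=p_*\le1/2$. Write $G(c)=G_1(c,p)$, so that $\Phi(c,p)=4G(c)/p_*^2$. The ratio of the two event proportions has asymptotic variance $4(1-p_*)/p_*$. As a fraction of that variance, the price is $G(c)/\{p_*(1-p_*)\}$. Let $\ent$ denote binary entropy in nats.

\begin{proposition}[Equal allocation and equal risks]\label{prop:explicit}
For $\delta\in(0,1/2)$ put $\alpha=(1-2\delta)/\log\{(1-\delta)/\delta\}$. The equation
\[
x^2+\alpha\log(1-x)=\delta^2+\alpha\log(1-\delta)
\]
has a unique root $x_\delta\in(\delta,1/2)$. With $z=\max(p_*,x_\delta)$,
\[
G(c)=\frac{p_*}{z}\{z(1-z)-\delta(1-\delta)\}\qquad\text{at}\qquad c=\frac{p_*}{z}\{\ent(z)-\ent(\delta)\}.
\]
These values of $c$ cover $(0,\ent(p_*))$. For $c\ge\ent(p_*)$, $G(c)=p_*(1-p_*)$.
\end{proposition}

\subsection{Results}
\begin{table}[h]
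\caption{The price under equal allocation, for any common risk $p_*\le0.15$}
\label{tab:price}
\centering
\begin{tabular}{lrrrr}
\hline
$\delta$ & $x_\delta$ & $c/p_*$ & Exact value $G(c)/p_*$ & Linear bound $c/(2p_*)$\\
\hline
0.35 & 0.49 & 0.09 & 0.046 & 0.047\\
0.20 & 0.45 & 0.42 & 0.195 & 0.209\\
0.10 & 0.39 & 0.88 & 0.380 & 0.442\\
0.01 & 0.23 & 2.08 & 0.723 & 1.042\\
0.001 & 0.16 & 2.72 & 0.837 & 1.362\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:price} evaluates the formula. At $c=c_n$, the third column is $\log(m+2)$ per expected event. When this equals $0.42$ and events are rare, every estimator loses about one fifth of the unadjusted variance against the best candidate in the worst case. The maximizing pair $(U,H)$ places all events in a stratum with mean risk $z$. Within that stratum the individual risks are $\delta$ or $1-\delta$.

\section{Discussion}
The cost of matching the best of many external predictions is governed by the number of events, and $\Phi$ gives its exact minimax value. Several questions remain. When $m$ is polynomial in $N$, eq.~\eqref{eq:upa} bounds the excess by $O(N^{-2}\log N)$, but we do not identify the constant. We also do not claim that the remainder in eq.~\eqref{eq:upb} is sharp. Candidates cross-fitted on the trial itself fall outside Assumption~\ref{ass:cand}. Finally, the estimator depends on the order of the participants, needs a supporting plane of $G_{\bar r}$, and solves a convex program at each step. Its constants were not optimized, and we have not assessed it by simulation.

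\appendix
\section{Proofs}

Write $b^*=B_R(h^*)$ and $\|f\|^2=\E\{f(X)^2\}/(\pi_0\pi_1p_1^2)$, where a random $f$ is held fixed in the expectation. The corresponding inner product is $\langle\cdot,\cdot\rangle$. Randomization gives
\[
\E(s\mid X)=0,\qquad \E(s^2\mid X)=\frac1{\pi_0\pi_1},\qquad \E\{s(\xi-R\eta)\mid X\}=\frac{b^*(X)}{\pi_0\pi_1}.
\]
Hence $\xi-R\eta-sb(X)$ has mean zero for every square-integrable $b$, and
\begin{equation}\label{eq:decomp}
p_1^{-2}\E\{\xi-R\eta-sb(X)\}^2=v^*+\|b-b^*\|^2 .
\end{equation}
This is Proposition~3 of \citet{Mezger2026}. We often use $v^*+\|b^*\|^2=v(0)\le C/p_*$ and $(1+R)/p_1\le2/p_*$. Let $\F_i=\sigma(Z_1,\ldots,Z_i)$.

\subsection{Properties of the price function}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
For (i), mix two pairs and include the label of the mixture component in $U$. For (ii), replacing $H_a$ by $q_a+(r'/r)(H_a-q_a)$ preserves $q$ and, by convexity of $\kl$, does not increase $I$. Doing this for $a=0$ gives the first inequality, and doing it for $a=1$ gives the second.

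For (iii), put $\delta=2\eps/\kappa$. The points $p^\pm=p'\pm(p-p')/\delta$ lie in $[0,1]^2$, because $|p_a-p_a'|/\delta\le\kappa p_a/2\le\min(p_a',1-p_a')$. Since $p=(1-\delta)p'+\delta p^+$ and $p'=(p+\delta p^-)/(1+\delta)$, we obtain $(1-\delta)F(p')\le F(p)\le(1+\delta)F(p')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
\frac{B_R(x)^2}{\pi_0\pi_1p_1^2}\le\beta(p)(\pi_0x_0^2+\pi_1x_1^2).
\end{equation}
Taking $x=H-q$ and using Pinsker's inequality gives the first upper bound. The second follows from $\E B_R(H)^2\le B_R(1,1)\E B_R(H)=B_R(1,1)p_1\le p_1^2/p_*$.

Now choose $x$ with $\sum_a\pi_ax_a^2=1$ and equality in \eqref{eq:CS}. On a stratum of mass $\mu\le\kappa p_*$, let $H=(1/2,1/2)\pm tx$ with a fair sign, where $t\le t_0=(\pi_0\pi_1)^{1/2}/2$. On a second stratum, of mass $1-\mu$, let $H_a=(p_a-\mu/2)/(1-\mu)$. This pair has mean $p$ and shows that $\Phi(I,p)\ge\mu t^2\beta(p)$. Its information satisfies $I\le\mu$ and $I=2\mu t^2\{1+O(t^2)\}$.

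The choice $t=t_0$, $\mu=\min(c,\kappa p_*)$ gives the lower bound. If $c/p_*\to0$, take $t=(c/p_*)^{1/4}$ and choose $\mu$ so that $I=c$. Then $\mu=o(p_*)$, and the asymptotic formula follows.
\end{proof}

\subsection{Existence of the update}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $F_{j,y}$ be the left side of \eqref{eq:step} minus its right side. It is convex in $b$ and the four positive probability vectors. For finitely many real convex functions on a convex set, $\inf\max_{j,y}F_{j,y}=\max_\nu\inf\E_\nu F_{J,y}$, where $\nu$ ranges over laws of the index $(J,y)$ \citep{Fan1957}.

Fix $\nu$. Put $H=\E_\nu(y\mid J)$, take $U$ constant and let $I=I(U,H)$. Choose $b=\E_\nu B_r(H)$. The left side of \eqref{eq:step} is affine in $y$, so its conditional mean given $J$ is
\[
2(1-\eps)(f_J-b)\{B_r(H)-b\}-(1-\eps)^2(f_J-b)^2\le\{B_r(H)-b\}^2 .
\]
Its mean is therefore at most $G_r(I,\E_\nu y)\le\alpha I+\E_\nu L(0,y)$.

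Let $w^{a,z}$ tend to the conditional law of $J$ given $y_a=z$, or be arbitrary if that event is null. Then $\E_\nu\log(w_J^{a,y_a}/w_J)$ tends to the mutual information of $J$ and $y_a$, plus the relative entropy of the law of $J$ with respect to $w$. The mutual information equals $\E_\nu\kl(H_a,\E_\nu H_a)$. Thus the limiting mean of the right side of \eqref{eq:step} is at least $\alpha I+\E_\nu L(0,y)$.

This proves $\inf\max F_{j,y}\le0$. Since $\alpha>0$, the maximum tends to infinity when any weight tends to zero. The infimum is therefore attained, and the solution set is compact.
\end{proof}

\subsection{The run-in and the regret}
In this subsection $N$ exceeds a constant depending on $(\eps,\pi_1,\kappa)$. Put
\[
i_0=\lceil\eps^{-3}\log N/(4p_*)\rceil .
\]
Let $\bar\tau$ be the first $i\in[i_0,n]$ at which $|\hat p_{a,i}/p_a-1|>\eps(i_0/i)^{1/2}$ for some $a$, or $\infty$ if there is none. Define
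\[
\mathcal E=\{\bar\tau=\infty\},\qquad \chi_i=\ind\{\max(\tau,i_0)<i\le\bar\tau\},\qquad e_i=r_i/R-1 .
\]
The indicator $\chi_i$ is $\F_{i-1}$-measurable. A term multiplied by $\chi_i$ is read as zero when $\chi_i=0$.

\begin{lemma}[Run-in]\label{lem:run}
For $\eps\le\eps_0$, $\Prob(\mathcal E^c)\le N^{-4}$. On $\mathcal E$, $i_0<\tau\le8i_0$. The set $\{i\le n:\chi_i=1\}$ is empty or an interval starting at $\tau+1>i_0$. Furthermore, $\chi_i|e_i|\le C(i_0/i)^{1/2}$ and
\begin{equation}\label{eq:sums}
\sum_{i=1}^n\big\{\Prob(\chi_i=0)+|\E(\chi_ie_i)|+\E(\chi_ie_i^2)\big\}\le C_\eps\frac{\log N}{p_*}.
\end{equation}
\end{lemma}

\begin{proof}
A violation at a time in $[2^ji_0,2^{j+1}i_0)$ requires a centred partial sum to exceed $\eps p_ai_02^{j/2}$ in absolute value. The sum has variance at most $2^{j+1}i_0p_a/\pi_a$ and increments bounded by $1/\pi_a$. Bernstein's maximal inequality bounds this probability by
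\[
2\exp(-\pi_a\eps^2p_ai_0/6)\le2N^{-\pi_a/(24\eps)}.
\]
There are at most $1+\log_2N$ such intervals, which proves the first claim.

Suppose $\bar\tau>i_0$. For $i\le i_0$ we have $n/i\ge N^{1/2}$, and so
\[
i\min_a\hat p_{a,i}\le(1+\eps)i_0p_*<\tfrac12\eps^{-3}\log N\le\eps^{-3}\log(en/i).
\]
Hence $\tau>i_0$, which gives the claim about the interval. On $\mathcal E$, at $i=8i_0$, we have $i\min_a\hat p_{a,i}\ge\eps^{-3}\log N\ge\eps^{-3}\log(en/i)$. Thus $\tau\le8i_0$, and $\sum_i\Prob(\chi_i=0)\le8i_0+nN^{-4}$.

Let $\delta_a=\hat p_{a,i-1}/p_a-1$ for $i>i_0$. If $\chi_i=1$, both $\hat p_\tau$ and $\hat p_{i-1}$ have relative errors at most $\eps$, so the cap $\bar r$ is inactive. Then $e_i=(\delta_1-\delta_0)/(1+\delta_0)$. This gives the bound on $|e_i|$, and also $|e_i-(\delta_1-\delta_0)|\le C(\delta_0^2+\delta_1^2)$. We have $\E\delta_a=0$ and $\E\delta_a^2\le C/(ip_*)$. Consequently
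\[
|\E\{\chi_i(\delta_1-\delta_0)\}|=|\E\{(1-\chi_i)(\delta_1-\delta_0)\}|\le\Prob(\chi_i=0)+C/(ip_*).
\]
Since $\sum_{i_0<i\le n}1/i\le\log N$, eq.~\eqref{eq:sums} follows.
\end{proof}

\begin{lemma}[Regret]\label{lem:regret}
For every $j\le m+2$,
\[
\E\sum_{i=1}^n\chi_i\Big(\|b_i-b^*\|^2-\|f_{ij}-b^*\|^2+\frac\eps2\|b_i-f_{ij}\|^2\Big)\le(1+C\eps)n\Phi(c_n,p)+C_\eps\frac{\log N}{p_*^2}.
\]
\end{lemma}

\begin{proof}
Put $b_i^*=B_{r_i}(h^*)$ and $d_i=\|b_i-b_i^*\|^2-\|f_{ij}-b_i^*\|^2+\eps\|b_i-f_{ij}\|^2$. Average \eqref{eq:step} over $y_a\sim\operatorname{Bernoulli}\{h^*(x,a)\}$, and then over $x$. Because $A$ is independent of $X$, on $\{\chi_i=1\}$ we obtain
\[
(1-\eps)\pi_0\pi_1p_1^2\,d_i\le\alpha\,\E\{\log(w_{i+1,j}/w_{ij})\mid\F_{i-1}\}+L(0,p).
\]
All terms are integrable. Indeed, $(\bar r,L)$ takes finitely many values and the proposals are bounded, so \eqref{eq:step} bounds the log weights by induction.

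By Lemma~\ref{lem:run}, $\sum_i\chi_i\log(w_{i+1,j}/w_{ij})$ telescopes and is at most $\log(m+2)=nc_n$. Also $L(0,p)\ge0$. Therefore
\[
(1-\eps)\pi_0\pi_1p_1^2\,\E\sum_i\chi_id_i\le n\,\E\big[L(c_n,p)\,\ind\{\chi_i=1\text{ for some }i\}\big].
\]
On the last event, $\hat p_\tau$ has relative error at most $\eps$ and $\bar r\le(1+C\eps)R$. Apply Lemma~\ref{lem:reg}(iii) to $L(c_n,\cdot)$, then \eqref{eq:L}, then Lemma~\ref{lem:reg}(ii) and (iii) to $G$. This gives $L(c_n,p)\le(1+C\eps)G_R(c_n,p)$, so $\E\sum_i\chi_id_i\le(1+C\eps)n\Phi(c_n,p)$.

The expression in parentheses in the lemma equals
\[
d_i+2\langle b_i-f_{ij},b_i^*-b^*\rangle-\frac\eps2\|b_i-f_{ij}\|^2\le d_i+\frac2\eps\|b_i^*-b^*\|^2 .
\]
Since $|b_i^*-b^*|\le|e_i|b^*$, eq.~\eqref{eq:sums} completes the proof.
\end{proof}

\subsection{The sequential hybrid estimator}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A binomial variable $S$ with mean $\mu$ satisfies $\E(1+S)^{-8}\le8!/\mu^8$ and $\E S^8\le C(1+\mu)^8$. By Cauchy--Schwarz, $\E(\check R/R)^4\le C$ for $N\ge2$. Both claims thus hold for bounded $N$, and we may take $N$ large. The same bound and Lemma~\ref{lem:run} show that $\mathcal E^c$ contributes at most $C/N^2$ to the relative mean squared error.

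Define
\[
M=p_1^{-1}\sum_{i=1}^n\{\xi_i-R\eta_i-s_i\chi_ib_i(X_i)\},\qquad \delta=\hat p_{0,n}/p_0-1,\qquad \Delta=(1+\delta)^{-2}-1 .
\]
On $\mathcal E$ we have $\chi_ib_i=b_i$ and $R\in[\check R/2,2\check R]$. Hence, on $\mathcal E$,
\begin{equation}\label{eq:ratio}
(\hat R/R-1)^2\le n^{-2}M^2(1+\Delta),\qquad|\Delta|\le C|\delta|\le C_\eps(\log N/N)^{1/2}.
\end{equation}
As $M$ is a sum of martingale differences, eq.~\eqref{eq:decomp} gives
\begin{equation}\label{eq:M}
\E M^2=nv^*+\sum_i\E\|\chi_ib_i-b^*\|^2 .
\end{equation}

\emph{Proof of \eqref{eq:upa}.} Choose $j\le m+1$ minimizing $v(g_j)$, so that $v(g_j)\le\min(v_{\min},C/p_*)$. Put $f=B_R(g_j)$ and $f^0=R\pi_1g_j(\cdot,0)$. Then $f_{ij}=f+e_if^0$ and $\|f^0\|^2\le\|f\|^2\le C/p_*$. Moreover,
\begin{align*}
\|f_{ij}-b^*\|^2&=\|f-b^*\|^2+2e_i\langle f^0,f-b^*\rangle+e_i^2\|f^0\|^2,\\
\|b_i-f\|^2&\le2\|b_i-f_{ij}\|^2+2e_i^2\|f^0\|^2 .
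\end{align*}
The inner product is deterministic and at most $C/p_*$ in absolute value.

Write $M=M_0+D$, where $M_0=\sum_i\zeta_i$ and $\zeta_i=\{\xi_i-R\eta_i-s_if(X_i)\}/p_1$. Then $\E D^2=\sum_i\E\|\chi_ib_i-f\|^2$. Each index with $\chi_i=0$ contributes at most $C/p_*$ to this sum and to \eqref{eq:M}. Lemma~\ref{lem:regret} and eq.~\eqref{eq:sums} therefore yield
\begin{equation}\label{eq:MD}
\E M^2+\frac\eps4\E D^2\le nv_{\min}+(1+C\eps)n\Phi(c_n,p)+C_\eps\frac{\log N}{p_*^2}.
\end{equation}

The term in $D$ absorbs the effect of the random denominator. On $\mathcal E$, for $N$ so large that $|\Delta|\le\eps/8$,
\[
\Delta M^2\le\Delta M_0^2+\frac8\eps\Delta^2M_0^2+\frac\eps4D^2\le-2\delta M_0^2+C_\eps\delta^2M_0^2+\frac\eps4D^2 .
\]
The $\zeta_i$ are independent and centred, with $|\zeta_i|\le C/p_*$ and $\E\zeta_i^2\le C/p_*$. It follows that
\[
|\E(\delta M_0^2)|=|\E\{\zeta_1^2(\eta_1/p_0-1)\}|\le C/p_*^2,\qquad \E M_0^4\le Cn^2/p_*^2,\qquad \E\delta^4\le C/N^2 .
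\]
By H\"older's inequality, $\E(\delta^2M_0^2)$ and $\E(|\delta|M_0^2\ind_{\mathcal E^c})$ are also at most $C/p_*^2$. Thus $\E(\Delta M^2\ind_{\mathcal E})\le(\eps/4)\E D^2+C_\eps/p_*^2$. With \eqref{eq:ratio} and \eqref{eq:MD}, this proves \eqref{eq:upa}. For later use, \eqref{eq:MD} also holds with $v(g_j)$ in place of $v_{\min}$, so $\E M^2\le C_\eps n/p_*$.

\emph{Proof of \eqref{eq:upb}.} We use the exchangeability argument of \citet{Forster2002}. Condition on $\F_\tau$ and fix $i>\tau$. The observations $Z_{\tau+1},\ldots,Z_i$ remain independent with law $P$. Let $\Pi$ be their hat matrix for $\mathcal S$, so $\operatorname{tr}\Pi\le2m+1$. The response $V=\pi_0\xi+R\pi_1\eta$ has regression function $b^*$ and lies in $[0,\bar V]$, where
\[
B_R(1,1)\le\bar V:=\max(\pi_0/\pi_1,R\pi_1/\pi_0)\le Cp_1/p_* .
\]
Replacing $V_l$ by zero changes its fitted value by at most $\Pi_{ll}\bar V$. After truncation to $[0,\bar V]$, these modified fits have total squared error at most the residual sum of squares plus $2\bar V^2(2m+1)$.

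Take expectations and use exchangeability. Further truncation to $[0,B_R(1,1)]$ only reduces the distance to $b^*$. For $\bar f_i=f_i^{\rm LS}(\cdot;R)$ we obtain
\[
\E(\|\bar f_i-b^*\|^2\mid\F_\tau)\le v_{\rm lin}-v^*+\frac{Cm}{p_*^2(i-\tau)} .
\]
Put $S_i=|\hat\xi_i|+R|\hat\eta_i|$. The matrix $\Pi-\operatorname{diag}\Pi$ has operator norm at most one, so exchangeability also gives $\E(\|S_i\|^2\mid\F_\tau)\le C/p_*$. Since $|\bar f_i|\le S_i$, the last term of the display may be replaced by $Cp_*^{-2}\min\{m/(i-\tau),p_*\}$. Its sum over $i$ is at most $Cp_*^{-2}m\log(e+N/m)$.

The map $r\mapsto f_i^{\rm LS}(x;r)$ is continuous and piecewise linear. Its slope is $0$, $\pi_1\hat\eta_i(x)$ or $\pi_1$, and the last occurs only where $r\pi_1\le\pi_0\hat\xi_i(x)+r\pi_1\hat\eta_i(x)$. Hence $|f_{i,m+2}-\bar f_i|\le C|e_i|S_i$ when $\chi_i=1$, and
\[
\chi_i\|f_{i,m+2}-b^*\|^2\le\ind(i>\tau)\big\{\|\bar f_i-b^*\|^2+C(i_0/i)^{1/2}(\|S_i\|^2+p_*^{-1})\big\}.
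\]
Now apply Lemma~\ref{lem:regret} with $j=m+2$. Note that $n\Phi(c_n,p)\le Cm/p_*^2$ and $\sum_i(i_0/i)^{1/2}\le C_\eps(N\log N)^{1/2}/p_*$. With \eqref{eq:sums} and \eqref{eq:M}, this gives
\begin{equation}\label{eq:Mb}
\E M^2\le nv_{\rm lin}+C_\eps p_*^{-2}\{m\log(e+N/m)+(N\log N)^{1/2}\}.
\end{equation}
Finally, \eqref{eq:ratio} and $\E M^2\le C_\eps n/p_*$ give $\E(\Delta M^2\ind_{\mathcal E})\le C_\eps p_*^{-2}(N\log N)^{1/2}$. This proves \eqref{eq:upb}.
\end{proof}

\subsection{The exact minimax price}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
By Proposition~\ref{prop:size}, uniformly on $\mathcal P_n$,
\begin{equation}\label{eq:order}
\Phi(c_n,p)/n\asymp\min\{\log(m+2),N\}/N^2 .
\end{equation}
The last term of \eqref{eq:upa} is therefore negligible. This proves the claim about $\hat R$ and, as $\eps$ is arbitrary, the upper bound.

For the lower bound, we hide the true regression among random candidates, so that the trial cannot be told apart from one in which only the strata matter. Fix a small $t>0$. In this proof $N$ and $p_*$ denote their values at $p^\circ$.

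\emph{Step 1: bounded likelihood ratios.} By concavity in $c$, there is a pair $(U,H)$ with mean $p^\circ$ and information at most $(1-4t)c_n$ whose objective is at least a fraction $1-5t$ of the supremum at $(c_n,p^\circ)$. Let $K=\lceil1/t\rceil$. Given $U$, draw $K$ independent copies of $H$. Add this list to $U$, and let the new $H$ be a uniformly chosen member of it.

The mean of $H$ is unchanged, and the objective is multiplied by $1-1/K$. The information is $\sum_a\pi_a\E\{\ent(q_a)-\ent(H_a)\}$, which does not increase because $\ent$ is concave. The new $q$ is the average of the list. We may thus assume that $\E H=p^\circ$, $I(U,H)\le(1-4t)c_n$, and
\begin{gather}
H_a\le Kq_a,\qquad1-H_a\le K(1-q_a),\label{eq:K}\\
\frac1{\pi_0\pi_1}\E\Var\Big(\frac{\pi_0H_1}{p_1^\circ}+\frac{\pi_1H_0}{p_0^\circ}\,\Big|\,U\Big)\ge(1-6t)\Phi(c_n,p^\circ).\label{eq:gain}
\end{gather}

\emph{Step 2: the null laws and the candidates.} Let $\mu$ be the law of $U$. For $\theta\in\mathbb R^2$ put
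\[
z_a=1-q_a+q_ae^{\theta_a},\qquad q_{\theta,a}=q_ae^{\theta_a}/z_a,\qquad\mu_\theta\propto\mu\,z_0^{\pi_0}z_1^{\pi_1}.
\]
Let $m'=\lfloor m/(2N+1)^4\rfloor$, so that $\log m'\sim nc_n$. Define a law $Q_\theta$ as follows. The covariate is $X=(U,H^1,\ldots,H^{m'})$, where $U\sim\mu_\theta$ and the $H^j$ are conditionally independent draws from the law of $H$ given $U$. Treatment is independent of $X$, and $Y$ is Bernoulli with mean $q_{\theta,A}(U)$. Since $X$ takes finitely many values, it can be coded in $\mathbb R^d$.

The candidates are the functions
\begin{equation}\label{eq:cands}
q_{\theta,a}(U)+u_a\{H_a^j-q_a(U)\},
\end{equation}
truncated to $[0,1]$, for $j\le m'$ and $(\theta_0,\theta_1,u_0,u_1)\in(N^{-1}\mathbb Z\cap[-1,1])^4$. We repeat one of them as needed to obtain exactly $m$. This list stays fixed below.

For $\theta\in[-t,t]^2$, the quantities $q_{\theta,a}$ and $1-q_{\theta,a}$ are within a factor $e^t$ of their values at $\theta=0$, and $\mu_\theta$ is within a factor $e^{2t}$ of $\mu$. The risks $p_a(\theta)$ are therefore within a factor $e^{3t}$ of $p_a^\circ$. For small $t$ they lie in the range allowed by $\mathcal P_n$, and $R(\theta)$ is within a factor two of $p_1^\circ/p_0^\circ$. We may truncate a given estimator $T$ to that interval. Its loss $(T/R-1)^2$ is then at most $9$.

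\emph{Step 3: a second-order bound under the null laws.} The score for $\theta_a$ is
\[
\ind(A=a)(Y-q_{\theta,a})+\pi_a\{q_{\theta,a}-p_a(\theta)\}=\pi_a\{\psi_a-p_a(\theta)\},
\]
where $\psi_a=\ind(A=a)(Y-q_{\theta,a})/\pi_a+q_{\theta,a}$. Follow the curve $\theta(x)$ with $\theta(0)=0$ and
\[
\theta_1'=\frac1{\pi_1p_1(\theta)},\qquad\theta_0'=-\frac1{\pi_0p_0(\theta)}.
\]
It stays in $[-t,t]^2$ for $|x|\le x_0=te^{-3t}\pi_0\pi_1p_*$. Its score is $S=\psi_1/p_1-\psi_0/p_0$, with variance $v_x=v(q_\theta)\le C/p_*$. An AIPW score with a frozen regression has mean $p_a$ along the whole curve, so $dp_a/dx=\E(\psi_aS)$. Hence $d\log R/dx=\E S^2=v_x$.

Give $x$ a prior density $\omega$, obtained by rescaling to $[-x_0,x_0]$ a fixed smooth density that has finite Fisher information and vanishes at the endpoints. Put $J=\sum_iS(Z_i)+\omega'/\omega-v_x$. Under the joint law, integration by parts in $x$ gives $\E\{(T/R-1)J\}=\E v_x$. Also
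\[
\E J^2=n\E v_x+\E(\omega'/\omega-v_x)^2\le n\E v_x+C_t/p_*^2 .
\]
Since $(T/R-1)^2\ge2(T/R-1)J/n-J^2/n^2$, some $x$ satisfies
\begin{equation}\label{eq:null}
\E_{Q}(T/R-1)^2\ge v_x/n-C_t/N^2,\qquad Q=Q_{\theta(x)}.
\end{equation}
Fix this $x$, and write $\theta=\theta(x)$ and $p=p(\theta)$.

\emph{Step 4: hiding the regression.} Let $u_a=e^{-4t}p_a/p_a^\circ\le e^{-t}$. Let $h_j(X,a)$ be the expression \eqref{eq:cands} with these $\theta$ and $u$. The number $q_a'=(q_{\theta,a}-u_aq_a)/(1-u_a)$ lies in $[0,1]$, and
\begin{equation}\label{eq:mix}
h_j(X,a)=u_aH_a^j+(1-u_a)q_a',\qquad q_{\theta,a}=u_aq_a+(1-u_a)q_a'.
\end{equation}
Let $P_j$ give $(X,A)$ the same law as $Q$ does, but have outcome regression $h_j$. The law of $(U,A,Y)$ is the same under $P_j$ and $Q$. In particular, so are $p$, $R$ and $v(q_\theta)$.

Let $\ell_j=dP_j/dQ$. By \eqref{eq:K} and \eqref{eq:mix}, $\ell_j\le K$. By \eqref{eq:mix} and joint convexity of $\kl$,
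\[
\E_Q(\ell_j\log\ell_j)\le e^{2t}e^{-t}(1-4t)c_n\le(1-3t)c_n .
\]
Choose $\lambda>0$, depending only on $t$, with $(1+\lambda)K^\lambda(1-3t)\le1-2t$. Comparing second derivatives shows that
\[
z^{1+\lambda}-1-(1+\lambda)(z-1)\le\lambda(1+\lambda)K^\lambda(z\log z-z+1)\qquad(0\le z\le K).
\]
The likelihood ratio $\Lambda_j=\prod_i\ell_j(Z_i)$ thus satisfies $\E_Q\Lambda_j^{1+\lambda}\le\exp\{\lambda(1-2t)nc_n\}$.

Under $Q$, given all $(U_i,A_i,Y_i)$, the $\Lambda_j$ are independent and identically distributed with mean one. Split them at $\Theta=\exp\{(1-t)nc_n\}$. Bound the lower parts through their conditional variance and the upper parts through their mean. This gives
\[
\E_Q\Big|\frac1{m'}\sum_j\Lambda_j-1\Big|\le(\Theta/m')^{1/2}+2\Theta^{-\lambda}\E_Q\Lambda_1^{1+\lambda}\le e^{-\{t-o(1)\}nc_n/2}+2e^{-\lambda tnc_n}.
\]
This is $o(N^{-2})$, because $nc_n/\log N\to\infty$. As the loss is bounded, \eqref{eq:null} implies that, for large $n$, some $j$ satisfies
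\begin{equation}\label{eq:planted}
\E_{P_j}(T/R-1)^2\ge v_x/n-C_t/N^2 .
\end{equation}

\emph{Step 5: the best candidate.} Under $P_j$ we have $h^*=h_j$. By \eqref{eq:decomp}, the choice of $u_a$ and \eqref{eq:gain},
\[
v_x-v(h_j)=\|B_R(h_j)-B_R(q_\theta)\|^2\ge e^{-8t}e^{-2t}(1-6t)\Phi(c_n,p^\circ).
\]
Rounding $(\theta,u)$ to the grid gives a candidate $g$ with $|g(X,a)-h_j(X,a)|\le C(q_a+H_a^j)/N$. By \eqref{eq:decomp} again, $v_{\min}\le v(h_j)+C/(p_*N^2)$. Lemma~\ref{lem:reg} gives $\Phi(c_n,p^\circ)\ge(1-Ct)\Phi(c_n,p)$. Combining these with \eqref{eq:planted}, under $P_j$,
\[
\mathcal X_n(T)\ge(1-Ct)\Phi(c_n,p)/n-C_t/N^2 .
\]
The constants do not depend on $T$, and the last term is negligible by \eqref{eq:order}. Let $n\to\infty$ and then $t\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Part (i) follows from Proposition~\ref{prop:size}. In part (ii), sufficiency follows from \eqref{eq:upa} and \eqref{eq:order}. Conversely, suppose $\log m/N^\circ$ stays above a positive constant along a subsequence. Theorem~\ref{thm:minimax} applies there, and \eqref{eq:order} shows that the minimax excess has order $1/N^\circ$.
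\end{proof}

\subsection{Asymptotic normality}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Each cell of $(A,Y)$ has probability at least $p_*/C$, and $i_0p_*\to\infty$. By Lemma~\ref{lem:run} and Kolmogorov's maximal inequality, the following event $\mathcal E'$ has probability tending to one: $i_0<\tau\le8i_0$, and the four cell frequencies at time $\tau$ have relative errors below a suitable deterministic null sequence. This event is determined by $\tau$ and $(A_l,Y_l)_{l\le\tau}$. We work on $\mathcal E'$, where $\tau p_*\asymp\log N$ and $\hat r/R\to1$. Constants may now depend on $\eps$.

For $i>\tau$, let $\sigma_i^2=p_1^2(v^*+\|b_i-b^*\|^2)$. Put $y_i=p_*\sigma_i^2/p_1^2\ge\kappa$ and $\hat y_i=p_*\hat\sigma_i^2/p_1^2$. The second term of $\hat\sigma_i^2$ contributes an amount of order $(\log N)^{-1/2}$ to $\hat y_i$.

Let $\mathcal G$ be generated by $\tau$ and all the data except $X_1,\ldots,X_\tau$. The function $b_i$ is $\mathcal G$-measurable. Given $\mathcal G$, the omitted covariates are independent, each following the law of $X$ given its cell. The accuracy of the cell frequencies and of $\hat r$ gives $\E(\hat y_i\mid\mathcal G)=\{1+o(1)\}y_i$, uniformly in $i$. The squared residuals are at most $Cp_1^2/p_*^2$, so $\Var(\hat y_i\mid\mathcal G)\le Cy_i/\log N$. Hence $\E(|\hat y_i/y_i-1|\mid\mathcal G)=o(1)$ uniformly. Treating the event $\hat y_i<y_i/2$ by Chebyshev's inequality, we also get
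\[
\E(|y_i/\hat y_i-1|\mid\mathcal G)\le o(1)+Cy_i(\log N)^{1/2}\frac{C}{y_i\log N}=o(1).
\]
Therefore
\begin{equation}\label{eq:var}
\frac1{n-\tau}\sum_{i>\tau}\frac{\sigma_i^2}{\hat\sigma_i^2}\to_P1,\qquad\frac{\sum_{i>\tau}\hat\sigma_i^2}{\sum_{i>\tau}\sigma_i^2}\to_P1 .
\end{equation}

With probability tending to one the denominator of $\hat R_{\rm w}$ is positive, and then
\[
\frac{\hat R_{\rm w}-R}{\widehat{\rm se}}=\sum_{i>\tau}\frac{\xi_i-R\eta_i-s_ib_i(X_i)}{(n-\tau)^{1/2}\hat\sigma_i}.
\]
Multiplied by $\ind_{\mathcal E'}$, the summands are martingale differences bounded by $C(\log N)^{1/4}N^{-1/2}\to0$. By \eqref{eq:var}, their conditional variances sum to $1+o_P(1)$. The martingale central limit theorem \citep[Corollary~3.1]{Hall1980} gives the normal limit.

Let $W_n=(np_1)^{-2}\sum_i\chi_i\sigma_i^2$. Then $\E W_n\le\E M^2/n^2$, so \eqref{eq:MD} and \eqref{eq:Mb} give the claimed bounds on $\E W_n$. Also $W_n=O_P(1/N)$. By H\"older's inequality, \eqref{eq:var} and $\tau=o(n)$, on $\mathcal E\cap\mathcal E'$,
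\[
\frac{n-\tau}{p_1^2(\sum_{i>\tau}\hat\sigma_i^{-1})^2}\le\frac{\sum_{i>\tau}\hat\sigma_i^2}{p_1^2(n-\tau)^2}=\{1+o_P(1)\}W_n .
\]
The martingale $\ind_{\mathcal E'}\sum_{i>\tau}\hat\sigma_i^{-1}(\eta_i-p_0)$ has second moment at most $Cnp_0p_*(\log N)^{1/2}/p_1^2$. By the last display, its square divided by $(p_0\sum_{i>\tau}\hat\sigma_i^{-1})^2$ is $O_P\{(\log N)^{1/2}/N\}$. Hence $\widehat{\rm se}^2/R^2$ equals the left side of that display times $1+o_P(1)$.
\end{proof}

\subsection{The explicit example}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Replacing both coordinates of $H$ by their average preserves $B_1(H)$ and does not increase $I$. We may thus treat $H$ as a scalar. Put $\varphi(x)=x(1-x)-\alpha\ent(x)$, so that
\[
\E\Var(H\mid U)-\alpha I(U,H)=\E\varphi(q)-\E\varphi(H).
\]
The function $\varphi$ is symmetric about $1/2$, and $\varphi'(\delta)=\varphi'(1/2)=0$. Its second derivative changes sign once on $(0,1/2)$, from positive to negative. Its greatest convex minorant therefore equals $\varphi(\delta)$ on $[\delta,1-\delta]$ and $\varphi$ elsewhere. By Jensen's inequality the display is at most $\E\Gamma(q)$, where $\Gamma=\varphi-\varphi(\delta)$ on $[\delta,1-\delta]$ and $\Gamma=0$ elsewhere.

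On $[\delta,1/2]$,
\[
x\Gamma'(x)-\Gamma(x)=\delta^2+\alpha\log(1-\delta)-x^2-\alpha\log(1-x).
\]
This function vanishes at $\delta$, has derivative $x\varphi''(x)$ and is negative at $1/2$. It thus has exactly one further root $x_\delta$, which is simple. On $[0,1/2]$, the least concave majorant of $\Gamma$ follows the chord from the origin to $x_\delta$ and equals $\Gamma$ thereafter. Hence $\E\Gamma(q)\le(p_*/z)\Gamma(z)$.

Equality holds when a stratum of mass $p_*/z$ has $H\in\{\delta,1-\delta\}$ with mean $z$, and $H=0$ on its complement. This pair is consequently optimal at its own information level, which gives the formula.

The resulting $c$ is continuous in $\delta$ and tends to zero as $\delta\to1/2$. As $\delta\to0$, we have $x_\delta^2\le\delta^2+\alpha\log2\to0$, so $c\to\ent(p_*)$. For $c\ge\ent(p_*)$, a constant $U$ and a binary $H$ attain the largest possible variance $p_*(1-p_*)$.
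\end{proof}

\end{document}
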